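# The Oracle Complexity of Finding the Flattest Minimizer of a Convex Function

Claude

*Autonomous unpublished manuscript*

## Abstract

When a convex loss has many minimizers, one may ask for the one whose Hessian has the smallest trace. We determine, up to logarithmic factors, how many gradient evaluations this requires in high dimension. Suppose the loss is $L$-smooth, its third derivative is $M$-Lipschitz, and a flattest minimizer lies within distance $R$. Then reaching excess loss $\varepsilon_0$ and a small excess normalized trace $\varepsilon$ takes
$$\widetilde\Theta\Big(R\sqrt{L/\varepsilon_0}+\big(L+R\sqrt{LM}\big)/\varepsilon\Big)$$
queries. The lower bound holds for all randomized algorithms, and further smoothness does not improve the rate $1/\varepsilon$. With only a Lipschitz Hessian, the optimal dependence on $\varepsilon$ is $\varepsilon^{-3/2}$. For function-value queries, our method reduces the $O(d^4/\epsilon^2)$ bound of Zhang et al. (2025) to $\widetilde O(d^2/\epsilon)$. The proof couples the perturbation scale to the accuracy, much as Bruno et al. (2025) couple it to the temperature in Langevin dynamics. Applied at all accuracy levels, our coupling shows that convexity controls the noise of perturbed gradients.

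## 1 Introduction

Overparameterized losses typically have a continuum of minimizers, and the trace of the Hessian is a common criterion for choosing among them. The gradient of the trace involves third derivatives, so practical methods reach it indirectly. They evaluate the loss or its gradient at randomly perturbed points, which adds a multiple of the trace to the objective (Ahn et al., 2024; Zhang, Li & Ju, 2023).

Zhang et al. (2025) turned this into a complexity question: given a smooth convex function on $\mathbb R^d$, how many queries are needed to find an approximate minimizer whose Hessian trace is within $\epsilon$ of the best trace among all minimizers? They proved that $O(d^4/\epsilon^2)$ function values suffice and left first-order methods to future work. To our knowledge, the optimal rate has remained open, and no lower bound for the flatness requirement has been given.

The question is not covered by the theory of convex bilevel optimization. The trace is nonconvex away from the minimizers, and there is no oracle for it. Dimension-free methods see it through random perturbations, which suggests a Monte Carlo rate that is quadratic in the inverse accuracy.

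In this work, we show that the optimal rate is linear in the inverse accuracy. We reach the trace through perturbed gradients, as in the analysis of flatness-aware Langevin dynamics by Bruno et al. (2025). They tie the perturbation scale to the temperature so that the Taylor remainder of the smoothed loss falls below the thermal scale. We use a similar balance twice, with an accuracy level in place of the temperature. In the algorithm, it fixes the perturbation radius. In the analysis, we apply it to each pair of points at a level chosen for that pair, and obtain a deterministic variance inequality for perturbed gradients. The inequality lets acceleration and variance reduction work together. Two families of hard instances then show that every term of the resulting bound is necessary.

## 2 Problem Setting and the Coupled Smoothing Method

**Notation.** We write $|x|$ for the Euclidean norm, $|x|_A^2=x^\top Ax$, and $\|\cdot\|$ for the operator norm of a matrix or multilinear form. The closed ball of radius $R$ about the origin is $B$. For a differentiable convex $\phi$, the Bregman divergence and the midpoint gap are
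$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad J_\phi(x,y)=\phi(x)+\phi(y)-2\phi\big(\tfrac{x+y}2\big).$$
Constants $c,C>0$ depend at most on the Hölder exponent $\nu$ of Assumption 3.2.

### 2.1 Flat Minimizers

Let $u:\mathbb R^d\to\mathbb R$ be convex, with Hessian $H$ and minimum value $u^\star$. Put
$$\tau(x)=\tfrac1d\operatorname{tr}H(x),\qquad \tau^\star=\min_{x\in\arg\min u}\tau(x).$$
A minimizer attaining $\tau^\star$ is a *flat minimizer*. A point $x$ is *$(\varepsilon_0,\varepsilon)$-flat* if
$$u(x)-u^\star\le\varepsilon_0\quad\text{and}\quad\tau(x)-\tau^\star\le\varepsilon .$$
This is the definition of Zhang et al. (2025), with the trace divided by $d$. A first-order query returns $(u(x),\nabla u(x))$.

### 2.2 The Algorithm

The constants $L,M,R,\nu$ are those of Section 3.1. Set
$$\lambda=\frac{\varepsilon}{42},\qquad \delta=\min\Big\{\frac{\varepsilon_0}{19},\ \lambda\Big(\frac\lambda M\Big)^{2/\nu}\Big\},\qquad\rho=\sqrt{\delta/\lambda}.$$
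Increasing $M$ preserves our assumptions. In the analysis of the algorithm we may therefore suppose that
$$\lambda=M\rho^\nu,\qquad\delta=M\rho^{2+\nu}.\tag{1}$$
Read $\delta$ as a temperature $\beta^{-1}$. For $\nu=2$, (1) says $\rho\propto\beta^{-1/4}$, the endpoint $\eta=0$ of the coupling $\sigma=\beta^{-(1+\eta)/4}$ of Bruno et al. (2025).

For $e\in\mathbb R^d$, let $u_e(x)=\frac12\big(u(x+e)+u(x-e)\big)$. With $e$ uniform on the sphere of radius $\rho$, define the convex functions
$$g=\mathbb E\,u_e,\qquad G_w=(1-w)u+wg\quad(0\le w\le1).$$
Let
$$\alpha=\sqrt{\lambda/L},\qquad\kappa=\alpha^2\lambda,\qquad\theta=\min\{1,\rho/(2\alpha R)\},\qquad K=\lceil184/\alpha\rceil .$$
The routine $\mathrm{Solve}(w)$ approximately minimizes $G_w$ over $B$. Its iteration counts and subproblem accuracies are fixed in Appendix D.

1. **Sampling.** Draw independent perturbations $e_1,\dots,e_n$. Let $F_i=(1-w)u+wu_{e_i}$. Write $F$ for their average and $F_S$ for the average over a multiset $S$ of indices.

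2. **Outer loop.** Start from $y_0=s_0=0$. At step $j$, set
$$Q=(1-\theta)y_j+\theta B,\qquad P(x)=F(x)+\tfrac\kappa2|x-(1-\theta)y_j-\theta s_j|^2 .$$
Approximately minimize $P$ over $Q$ by successive epochs, starting at $y_j$. Write the result as $y_{j+1}=(1-\theta)y_j+\theta s_{j+1}$. The routine returns the last $y_j$.

3. **One epoch from $a\in Q$.** Compute all $\nabla F_i(a)$. Set $x_0=z_0=a$ and
$$\omega(z)=u\big((1-\alpha)a+\alpha z\big)+\tfrac{3\kappa}2|z|^2 .$$
At step $k$, draw a multiset $S$ of $O(K)$ independent uniform indices. With $X(z)=(1-\alpha)x_k+\alpha z$, define
$$N_S(x)=F(x)-F_S(x)-\langle\nabla F(a)-\nabla F_S(a),x\rangle,$$
$$\Psi_S(z)=(P-N_S)(X(z))+D_\omega(z,z_k).$$
Let $z_{k+1}$ approximately minimize $\Psi_S$ over $Q$, and put $x_{k+1}=X(z_{k+1})$. The epoch returns the average of $x_0,\dots,x_{K-1}$.

The full average $F(x)$ cancels in $P-N_S$, so each step uses only its minibatch. The *coupled smoothing method* runs a bisection over $w$ and returns a convex combination of two outputs of $\mathrm{Solve}$ (Appendix D.3).

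### 2.3 Why Is the Monte Carlo Rate Avoidable?

We give the intuition for $\nu=2$, $L=M=R=1$ and $\varepsilon_0=\varepsilon^2$. Taylor's theorem gives
$$g=u+\tfrac{\rho^2}2\tau+O(\rho^4).$$
So we take $\rho^2\asymp\varepsilon$ and minimize $g$ to accuracy $\delta\asymp\varepsilon^2$. The estimator $\nabla u_e$ has variance $O(\rho^4)$. The general bound for accelerated stochastic gradient methods (Lan, 2012) is then $\delta^{-1/2}+\rho^4/\delta^2\asymp\varepsilon^{-2}$.

That calculation ignores the fact that $u_{te}$ is convex for *every* $t$. Enlarging the perturbation by a factor $t$ multiplies the leading noise term by $t^2$ and the remainder by $t^4$. If the noise varied too much between two points, the enlarged function could not be convex. The coupling (1) identifies the right enlargement to test. The outcome is a bound on the noise in terms of the midpoint gap, which the algorithm drives to zero.

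## 3 Theoretical Results

We first state the assumptions, then two properties of the perturbation noise, and finally the upper and lower bounds.

### 3.1 Assumptions

**Assumption 3.1 (Convexity and smoothness).** The function $u$ is $C^2$, and $0\preceq H(x)\preceq LI$ for all $x$.

**Assumption 3.2 (Regularity of order $2+\nu$).** Let $\nu\in(0,2]$. If $\nu\le1$, then $\|H(x)-H(y)\|\le M|x-y|^\nu$. If $\nu>1$, then $u$ is $C^3$ and $\|\nabla^3u(x)-\nabla^3u(y)\|\le M|x-y|^{\nu-1}$.

**Assumption 3.3 (Initial distance).** There is a flat minimizer $x^\star$ with $|x^\star|\le R$.

For $\nu=2$, the first two assumptions imply $\|\nabla^3u\|\le\sqrt{2LM}$, so this is the smoothness class of Zhang et al. (2025). We take $\varepsilon\le L$, since otherwise the flatness requirement is vacuous.

### 3.2 Noise of the Smoothed Objective

Let $p\in(0,1/2)$ and $\ell=\log\big((L/\lambda)(2+R/\rho)/p\big)$. The notation $\widetilde O$ hides constants and fixed powers of $\ell$, which does not involve $d$.

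**Proposition 3.4 (Number of perturbations).** *Let Assumptions 3.1 and 3.3 hold, fix $w\in[0,1]$, and let $n\ge C\ell L/\lambda$. With probability at least $1-p$, every $x\in B$ satisfies*
$$G_w(x)-\min_BG_w\le2\big(F(x)-\min_BF\big)+5\delta .$$

The next result is the main new estimate. It is deterministic and holds for points at any distance. Write $A(x)=H(x)+\lambda I$.

**Proposition 3.5 (Variance inequality).** *Let Assumptions 3.1 and 3.2 and the coupling (1) hold. Let $e_1,\dots,e_n$ be any vectors of norm $\rho$. For $x,y\in\mathbb R^d$, put $Y_i=\nabla u_{e_i}(y)-\nabla u_{e_i}(x)$, with average $\bar Y$. Then*
$$\frac1n\sum_i|Y_i-\bar Y|^2_{(A(x)+A(y))^{-1}}\le\frac Cn\sum_iJ_{u_{e_i}}(x,y).$$

### 3.3 Upper Bounds

**Theorem 3.6.** *Let Assumptions 3.1–3.3 hold. In every dimension, the coupled smoothing method returns an $(\varepsilon_0,\varepsilon)$-flat point with probability at least $1-p$ after $\widetilde O(T)$ first-order queries, where*
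$$T=R\sqrt{\frac L{\varepsilon_0}}+R\sqrt{\frac L\varepsilon}\Big(\frac M\varepsilon\Big)^{1/\nu}+\frac L\varepsilon .\tag{2}$$

The first term is the usual cost of minimizing $u$. The second is the cost of resolving $u$ down to the temperature at which the trace becomes visible. The third is the number of perturbations needed to learn the trace.

**Corollary 3.7 (Function values).** *The same guarantee can be achieved with $\widetilde O(dT)$ exact function values. In particular, fix $\nu=2$ and $L,M,R$, and let $\epsilon\le\min\{1,L\}$. A point with*
$$u(x)-u^\star\le\epsilon/d^2,\qquad\operatorname{tr}H(x)-\operatorname{tr}H(x^\star)\le\epsilon$$
*can be found with $\widetilde O(d/\epsilon)$ first-order queries, or with $\widetilde O(d^2/\epsilon)$ function values.*

These are the tolerances for which Zhang et al. (2025) use $O(d^4/\epsilon^2)$ function values. Both bounds treat the initial distance as a constant. Theirs is measured to a minimizer of the trace-regularized objective, and ours to $x^\star$.

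### 3.4 Lower Bounds

**Theorem 3.8.** *Let $\varepsilon_0>0$ and $\varepsilon\le c\min\{L,MR^\nu\}$. Suppose a randomized algorithm makes at most $N$ first-order queries and, for every $u$ on $\mathbb R^d$ satisfying Assumptions 3.1–3.3, returns an $(\varepsilon_0,\varepsilon)$-flat point with probability at least $1/2$.*

*(a) In every dimension,*
$$N+1\ge c\min\Big\{d,\ R\sqrt{L/\varepsilon_0}+R\sqrt{L/\varepsilon}\,(M/\varepsilon)^{1/\nu}\Big\}.$$

*(b) If $\nu=2$ and $d\ge CL/\varepsilon$, then $N\ge cL/\varepsilon$.*

**Remark 3.9.** For $\nu=2$, $d\ge CT$ and $\varepsilon$ in the stated range, Theorems 3.6 and 3.8 match up to logarithms in all five parameters $L,M,R,\varepsilon_0,\varepsilon$. For $\nu<2$, the second term of (2) dominates the third once $\varepsilon$ is small, and the bounds again match. The optimal dependence on $\varepsilon$ is thus $\varepsilon^{-1/2-1/\nu}$ for every $\nu\in(0,2]$.

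**Remark 3.10.** The instances in part (b) are $C^\infty$. Their derivatives of each fixed order $k\ge2$ are bounded independently of $d$ and $\varepsilon$. Smoothness beyond fourth order therefore does not improve the rate $1/\varepsilon$.

## 4 Related Work and Discussions

**Perturbations and flat minima.** Randomized smoothing is classical (Duchi et al., 2012). Its Hessian-trace expansion is used by Zhang, Li & Ju (2023), who also use symmetric perturbations, and by Zhang et al. (2025). Ahn et al. (2024) use spherical perturbations to find stationary points of the trace along a manifold of local minima, under a Polyak–Łojasiewicz condition. Our target is global, and we assume no growth condition. Bruno et al. (2025) and Bruno & Lim (2026) use the temperature coupling to compare Gibbs measures for nonconvex losses. They do not study optimal oracle complexity.

**Variance reduction and sliding.** The algorithm is assembled from known parts:

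- the control variate of Johnson & Zhang (2013);
- contracting proximal steps (Doikov & Nesterov, 2020), with an outer loop in the spirit of Lin et al. (2015);
- the stability analysis of minibatch proximal steps (Wang et al., 2017);
- gradient sliding (Lan, 2016; Kovalev et al., 2022).

Related variance-reduced proximal methods appear in Khaled & Jin (2022), Lin et al. (2023) and Traoré & Ochs (2025). The first two works treat components with similar Hessians and have a factor $n^{3/4}$ in their rates. In the scaling of Section 2.3, even with Proposition 3.4, that factor corresponds to $\varepsilon^{-5/4}$. Proposition 3.5 and the choice of $\omega$ are what give $\varepsilon^{-1}$.

**Simple bilevel optimization.** Bisection gives near-optimal rates when the upper objective is convex and has its own exact oracle (Wang et al., 2024; Zhang, Chen, Xu & Zhang, 2024). Our last step follows this idea, with bisection on a mixing weight.

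**Query lower bounds.** Randomized lower bounds for quadratics are known (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). We prove the variant we need using the Gaussian block decomposition of Braverman et al. The new steps in Theorem 3.8 are the constructions that encode a hard problem in the Hessian trace while preserving convexity.

## 5 Conclusion and Limitations

We determined the dimension-free first-order complexity of finding a flattest minimizer of a smooth convex function, up to logarithmic factors. With a Lipschitz third derivative, the cost is linear in $1/\varepsilon$, although the method sees the trace only through random perturbations.

**Limitations and Future Directions.** The results concern exact oracles, and we have not optimized the logarithmic factors. The lower bounds match only when $d\gtrsim T$. In small dimension, cutting-plane methods can be faster. We do not claim that the function-value bound of Corollary 3.7 is optimal.

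## A Appendix Roadmap

- Appendix B derives the Taylor estimates and proves Proposition 3.5.
- Appendix C proves Proposition 3.4.
- Appendix D proves Theorem 3.6 and Corollary 3.7.
- Appendix E proves Theorem 3.8.

## B The Variance Inequality

Let $h_e=u_e-u$ and $A_s(x)=H(x)+Ms^\nu I$, so that $A=A_\rho$. Put $\mathcal T=\nabla^3u$ if $\nu>1$, and $\mathcal T=0$ otherwise.

**Lemma B.1.** *For all $x$ and $e$,*
$$\|\nabla^2h_e(x)\|\le M|e|^\nu,\tag{3}$$
$$|\nabla h_e(x)-\tfrac12\mathcal T(x)[e,e]|\le M|e|^{1+\nu},\tag{4}$$
$$|h_e(x)-\tfrac12e^\top H(x)e|\le M|e|^{2+\nu}.\tag{5}$$
*Moreover,*
$$A_s(y)\preceq3A_s(x)\quad\text{whenever }|x-y|\le s.\tag{6}$$

*Proof.* For $\nu\le1$, (3) is immediate, and (4) follows from
$$\nabla h_e(x)=\tfrac12\int_0^1\big(H(x+te)-H(x-te)\big)e\,dt .$$
For $\nu>1$, apply Assumption 3.2 to
$$\nabla^2h_e(x)=\tfrac12\int_0^1\big(\mathcal T(x+te)-\mathcal T(x-te)\big)[e]\,dt,$$
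$$\nabla h_e(x)=\tfrac12\int_0^1(1-t)\big(\mathcal T(x+te)+\mathcal T(x-te)\big)[e,e]\,dt.$$
The difference in (5) equals $\int_0^1(1-t)\,e^\top\nabla^2h_{te}(x)e\,dt$, so (3) implies (5). Finally, convexity and (3) give
$$H(y)\preceq H(y)+H(2x-y)=2\nabla^2u_{y-x}(x)\preceq2A_s(x),$$
which implies (6). ∎

Fix $x,y$, with midpoint $m$. Abbreviate $J_e=J_{u_e}(x,y)\ge0$ and $\Gamma_e=\nabla u_e(m)-\nabla u_e(x)$.

**Lemma B.2.** *If $|e|\le s$ and $0<E\le Ms^{2+\nu}$, then*
$$|\Gamma_e|_{A_s(x)^{-1}}\le\big(J_e+\tfrac32E\big)/\sqrt E .$$

*Proof.* Let $|v|^2_{A_s(x)}=E$, which forces $|v|\le s$. By (3) and (6), $\nabla^2u_e\preceq3A_s(x)$ on the segment from $x$ to $x+v$. Hence
$$u_e(m)+\langle\nabla u_e(m),x+v-m\rangle\le u_e(x+v)\le u_e(x)+\langle\nabla u_e(x),v\rangle+\tfrac32E .$$
Thus $\langle\Gamma_e,v\rangle\le D_{u_e}(x,m)+\frac32E$. Since $D_{u_e}(x,m)+D_{u_e}(y,m)=J_e$, maximizing over $v$ proves the claim. ∎

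**Lemma B.3.** *If $|e|=\rho$, then $|\Gamma_e-\Gamma_0|_{A(x)^{-1}}\le69\sqrt{\delta+J_e}$.*

*Proof.* Let
$$q=\tfrac12e^\top\big(H(x)+H(y)-2H(m)\big)e,\qquad \pi=\tfrac12\big(\mathcal T(m)-\mathcal T(x)\big)[e,e].$$
By (5) and (4), for every $t>0$,
$$|J_{te}-J_0-t^2q|\le4\delta t^{2+\nu},\qquad|\Gamma_{te}-\Gamma_0-t^2\pi|\le2M(t\rho)^{1+\nu}.\tag{7}$$
Taking $t=1$ gives $q\le J_e-J_0+4\delta$. Taking $t=2$ then gives $0\le J_{2e}\le4J_e-3J_0+80\delta$. Consequently
$$J_0\le27(\delta+J_e),\qquad q\le4(\delta+J_e).$$

Now choose $t\ge1$ with $\delta t^\nu=\delta+J_e$. Let $s=t\rho$, and let $E=Ms^{2+\nu}=\delta t^{2+\nu}$ be the temperature coupled to this radius. Then $J_0\le27E$, and (7) gives $J_{te}\le35E$. Lemma B.2, applied to the perturbations $0$ and $te$, yields
$$|\Gamma_{te}-\Gamma_0|_{A_s(x)^{-1}}\le65\sqrt E .$$
The second error in (7) is at most $2\sqrt E$ in this norm, so $t^2|\pi|_{A_s(x)^{-1}}\le67\sqrt E$. Since $A_s(x)\preceq t^\nu A(x)$ and $\nu\le2$,
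$$|\pi|_{A(x)^{-1}}\le67\sqrt\delta\,t^{\nu-1}\le67\sqrt{\delta t^\nu}.$$
Finally, (7) at $t=1$ gives $|\Gamma_e-\Gamma_0-\pi|_{A(x)^{-1}}\le2\sqrt\delta$. ∎

**Proof of Proposition 3.5.** Let $\bar J$ be the average of the $J_{e_i}$. We claim that some vector $\gamma$ satisfies
$$\frac1n\sum_i|\Gamma_{e_i}-\gamma|^2_{A(x)^{-1}}\le C\bar J.\tag{8}$$
If $\bar J\ge\delta$, take $\gamma=\Gamma_0$ and use Lemma B.3.

If $\bar J<\delta$, take $\gamma=0$. For an index with $J_{e_i}\le\delta$, Lemma B.2 with $s=\rho$ and $E=J_{e_i}$ gives $|\Gamma_{e_i}|_{A(x)^{-1}}\le\frac52\sqrt{J_{e_i}}$. (If $J_{e_i}=0$, let $E\downarrow0$.) At least one such index exists, so Lemma B.3 gives $|\Gamma_0|_{A(x)^{-1}}\le C\sqrt\delta$. For an index with $J_{e_i}>\delta$, Lemma B.3 now gives $|\Gamma_{e_i}|_{A(x)^{-1}}\le C\sqrt{J_{e_i}}$. This proves (8).

By symmetry, the analogue of (8) holds for $\Gamma'_{e_i}=\nabla u_{e_i}(m)-\nabla u_{e_i}(y)$ in the $A(y)^{-1}$ norm. Both norms dominate the $(A(x)+A(y))^{-1}$ norm, and $Y_i=\Gamma_{e_i}-\Gamma'_{e_i}$. The result follows because the mean minimizes the mean squared deviation. ∎

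## C Proof of Proposition 3.4

For $d=1$ we have $F=G_w$, so let $d\ge2$. The uniform law on the sphere of radius $\rho$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(\phi^2)\le2s^2\mathbb E|\nabla\phi|^2$, with $s^2=\rho^2/(d-1)$ (Mueller & Weissler, 1982). We use two standard consequences of this inequality.

- For smooth $Z$, $\ \mathbb E\exp(Z-\mathbb EZ)\le\mathbb E\exp(s^2|\nabla Z|^2)$ (Bobkov & Götze, 1999).
- For $L$-Lipschitz $Y$ and $0\le\gamma\le1/(4s^2L^2)$, $\ \mathbb E\exp(\gamma Y^2)\le\exp(2\gamma\,\mathbb EY^2)$ (Aida et al., 1994).

Let $x_G$ minimize $G_w$ on $B$. Fix $x\in B$ and put $\Delta=G_w(x)-G_w(x_G)$. Define
$$Z(e)=w\big(u(x+e)-u(x_G+e)\big),\qquad Y(e)=|\nabla Z(e)|.$$
Assumption 3.1 gives $\|\nabla^2Z\|\le L$, so $Y$ is $L$-Lipschitz. Co-coercivity of $\nabla u$ and the optimality of $x_G$ give
$$\mathbb EY^2\le2Lw^2D_g(x,x_G)\le2LD_{G_w}(x,x_G)\le2L\Delta .$$
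With $t=1/(8s^2L)$, the two facts above yield
$$\mathbb E\exp\big(-t(Z-\mathbb EZ)\big)\le\exp(4s^2t^2L\Delta)=\exp(t\Delta/2).$$
By Jensen's inequality, the same bound holds for $\frac12(Z(e)+Z(-e))$. The quantity $F(x)-F(x_G)-\Delta$ is an average of $n$ independent centered copies of this variable. Hence
$$\mathbb P\big(F(x)-F(x_G)\le\Delta/2-\delta\big)\le\exp(-nt\delta)\le\exp\big(-n\lambda d/(16L)\big).$$

Since $\nabla u(x^\star)=0$, both $F$ and $G_w$ are $\Lambda$-Lipschitz on $B$, where $\Lambda=L(2R+\rho)$. Take an $r$-net of $B$ with $r=\min\{R,\delta/\Lambda\}$ and at most $(3R/r)^d$ points. It suffices to have $n\ge16(L/\lambda)\log(3R/(rp))$, and this logarithm is $O(\ell)$. With probability at least $1-p$, every net point then satisfies $\Delta\le2(F(x)-F(x_G))+2\delta$. Passing to an arbitrary point of $B$ costs a further $3\delta$. ∎

## D Proof of the Upper Bounds

Take $n=\lceil C\ell L/\lambda\rceil$ as in Proposition 3.4. Every set $Q$ in the algorithm is a ball contained in $B$, of diameter at most $\rho/\alpha$. The logarithms of $1/\alpha$, $1/\theta$ and $2+R\Lambda/\delta$ are all $O(\ell)$.

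### D.1 One Epoch

**Lemma D.1.** *A point of $Q$ within distance $2^{1-j}R$ of the minimizer of $\Psi_S$ can be computed with $O(j\alpha^{-1}\log(2/\alpha))$ queries.*

*Proof.* Write $\Psi_S=\Psi^0+\Psi^1$, with $\Psi^1=(F_S-u)\circ X$. By (3), $\|\nabla^2\Psi^1\|\le\kappa$, while $3\kappa I\preceq\nabla^2\Psi^0\preceq6\lambda I$. Therefore
$$\mathcal M(z)=\arg\min_{z'\in Q}\big\{\Psi^0(z')+\langle\nabla\Psi^1(z),z'\rangle\big\}$$
is a $\frac13$-contraction, and its fixed point minimizes $\Psi_S$.

Computing $\nabla\Psi^1(z)$ costs $O(1/\alpha)$ queries. A gradient of $\Psi^0$ costs $O(1)$ queries, and its condition number is at most $2/\alpha^2$. Projected accelerated gradient descent, started at $z$, thus comes within $\frac18|z-\mathcal M(z)|$ of $\mathcal M(z)$ in $O(\alpha^{-1}\log(2/\alpha))$ steps. This multiplies the distance to the fixed point by at most $\frac13+\frac18\cdot\frac43=\frac12$. Repeat $j$ times. ∎

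Let $x_P$ minimize $P$ on $Q$, and write $\Delta(x)=P(x)-P(x_P)$.

**Lemma D.2.** *Let $\iota\in(0,\delta]$ satisfy $\log(\delta/\iota)=O(\ell)$. An epoch from $a$ can be run with $\widetilde O(L/\lambda)$ queries so that its output $a^+$ satisfies*
$$\mathbb E\Delta(a^+)\le\tfrac12\Delta(a)+2\iota/\alpha .$$

*Proof.* We track the potential $U_k=\Delta(x_k)+D_\omega(x_P,z_k)$.

*Step 1: the initial potential.* Let $v=x_P-a$. For $0\le t\le\alpha$ we have $t|v|\le\rho$, so (3) and (6) give $\nabla^2P(a+tv)\succeq\frac13A(a)-2\lambda I$. Since $P$ is convex,
$$\Delta(a)\ge D_P(a,x_P)=\int_0^1t\,v^\top\nabla^2P(a+tv)v\,dt\ge\tfrac{\alpha^2}6|v|^2_{A(a)}-\kappa|v|^2 .$$
Strong convexity gives $\kappa|v|^2\le2\Delta(a)$. Hence $\alpha^2|v|^2_{A(a)}\le18\Delta(a)$. By (6), $\nabla^2\omega\preceq5\alpha^2A(a)$ on $Q$, and so
$$U_0\le46\,\Delta(a).\tag{9}$$

*Step 2: one iteration.* Condition on the past. Let $\Psi(z)=P(X(z))+D_\omega(z,z_k)$, let $\bar z$ minimize $\Psi$ on $Q$, and put $\bar x=X(\bar z)$. These objects do not depend on $S$. By convexity,
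$$\Delta(\bar x)\le\Psi(x_P)-P(x_P)\le U_k-\alpha\Delta(x_k).\tag{10}$$

Let $z^+$ be the exact minimizer of $\Psi_S$ on $Q$. Since $P-N_S$ is convex, the three-point inequality gives $\Psi_S(z^+)+D_\omega(x_P,z^+)\le\Psi_S(x_P)$. Also, $N_S$ has mean zero at each fixed point. Therefore
$$\mathbb E\big[\Psi(z^+)+D_\omega(x_P,z^+)\big]\le\Psi(x_P)+\mathbb E\big[N_S(X(z^+))-N_S(\bar x)\big].\tag{11}$$

For $z\in Q$, the point $X(z)$ is within $\rho$ of $\bar x$, and $(1-\alpha)a+\alpha z$ is within $\rho$ of $a$. By (3) and (6),
$$\nabla^2\Psi_S(z)\succeq\alpha^2\big(A(X(z))+A((1-\alpha)a+\alpha z)\big)\succeq W:=\tfrac{\alpha^2}3\big(A(\bar x)+A(a)\big).$$
Put $\zeta=\alpha\nabla N_S(\bar x)$. The optimality conditions at $z^+$ and $\bar z$ give $|z^+-\bar z|^2_W\le\langle\zeta,z^+-\bar z\rangle$, so $|z^+-\bar z|_W\le|\zeta|_{W^{-1}}$. Moreover, $\nabla^2(N_S\circ X)\preceq2\kappa I\preceq3W$. It follows that
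$$N_S(X(z^+))-N_S(\bar x)\le\tfrac52|\zeta|^2_{W^{-1}}=\tfrac{15}2|\nabla N_S(\bar x)|^2_{(A(\bar x)+A(a))^{-1}}.$$

The vector $\nabla N_S(\bar x)$ is an average of $|S|$ independent centered vectors $w(\bar Y-Y_i)$, where $Y_i=\nabla u_{e_i}(\bar x)-\nabla u_{e_i}(a)$. By Proposition 3.5, the last expectation in (11) is at most $C_1J_F(a,\bar x)/|S|$. The midpoint of $a$ and $\bar x$ lies in $Q$, so (10) gives
$$J_F(a,\bar x)\le J_P(a,\bar x)\le\Delta(a)+\Delta(\bar x)\le U_0+U_k.$$

Take $|S|=\lceil4C_1K\rceil$. The function $z\mapsto P(X(z))+D_\omega(x_P,z)$ is $C\Lambda$-Lipschitz on $Q$. By Lemma D.1 with $j=O(\ell)$, replacing $z^+$ by the computed point $z_{k+1}$ changes it by at most $\iota$. Combining this with (10) and (11),
$$\mathbb E[U_{k+1}\mid\text{past}]\le U_k-\alpha\Delta(x_k)+\frac{U_0+U_k}{4K}+\iota .$$

*Step 3: summation.* Summing and using induction on $k\le K$ gives
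$$\mathbb EU_k+\alpha\sum_{i<k}\mathbb E\Delta(x_i)\le2(U_0+K\iota).$$
The claimed bound follows from convexity, (9) and $\alpha K\ge184$. The query count is $O(n)+K\cdot\widetilde O(1/\alpha)=\widetilde O(L/\lambda)$. ∎

### D.2 The Outer Loop

**Lemma D.3.** *With $\widetilde O\big(L/\lambda+R\sqrt{L/\delta}\big)$ queries, $\mathrm{Solve}(w)$ returns $x\in B$ such that $G_w(x)\le\min_BG_w+8\delta$ with probability at least $1-2p$.*

*Proof.* Run $K'=\lceil C\ell/\theta\rceil$ outer steps. Let $\gamma_j$ be the error of $y_{j+1}$ in the $j$th problem $\min_QP$. The initial error of each such problem is $O(R\Lambda)$. By Lemma D.2, $O(\ell)$ epochs with a sufficiently small $\iota$ give $\mathbb E\gamma_j\le\theta^2\delta p/(32K')$. With probability at least $1-p$, all $\gamma_j$ are then at most $\theta^2\delta/32$.

Let $x_F$ minimize $F$ on $B$, and put $V(s)=\frac12\kappa\theta^2|s-x_F|^2$. The choice of $\theta$ ensures $V\le\delta/2$ on $B$. Write the exact solution of the $j$th problem as $(1-\theta)y_j+\theta s^\circ$. Comparing it with $(1-\theta)y_j+\theta x_F$ and using strong convexity gives
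$$F(y_{j+1})+V(s^\circ)\le(1-\theta)F(y_j)+\theta F(x_F)+V(s_j)+\gamma_j .$$
Strong convexity also gives $\frac12\kappa\theta^2|s_{j+1}-s^\circ|^2\le\gamma_j$. Hence $V(s_{j+1})-V(s^\circ)\le\sqrt{2\delta\gamma_j}\le\theta\delta/4$.

Thus $\Phi_j=F(y_j)-F(x_F)+V(s_j)$ satisfies
$$\Phi_{j+1}\le(1-\theta)\Phi_j+\theta\delta,$$
and $\Phi_{K'}\le3\delta/2$. Proposition 3.4 converts this into the bound $8\delta$. For the query count, note that $\theta^{-1}L/\lambda\le L/\lambda+2R\sqrt{L/\delta}$. ∎

### D.3 Proof of Theorem 3.6 and Corollary 3.7

Let $x_w$ be the output of $\mathrm{Solve}(w)$, with fresh randomness in each call. We make $O(\log(L/\lambda))$ calls, so after reducing $p$ by this factor we may assume that all succeed. Put $a_w=u(x_w)-u^\star$ and $b_w=g(x_w)-g(x^\star)$. We use only the inequality
$$(1-w)a_w+wb_w\le9\delta.\tag{12}$$

Set $\bar u=u(x_0)+10\delta$. Then $t:=\bar u-u^\star$ lies in $[10\delta,19\delta]$. If $u(x_1)\le\bar u$, return $\hat x=x_1$.

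Otherwise, bisection finds $w<w'\le w+\lambda/L$ with $u(x_w)\le\bar u<u(x_{w'})$. Choose $r\in[0,1]$ with $(1-r)u(x_w)+ru(x_{w'})=\bar u$, and return $\hat x=(1-r)x_w+rx_{w'}$. Since $0\le g-u\le L\rho^2/2$, replacing the weight $w'$ by $w$ in (12) for $x_{w'}$ costs at most $\delta/2$. With $\bar b=(1-r)b_w+rb_{w'}$, we obtain
$$(1-w)t+w\bar b\le9.5\,\delta<t,$$
so $\bar b<t$.

In both cases, convexity gives
$$u(\hat x)-u^\star\le19\delta\le\varepsilon_0,\qquad g(\hat x)-g(x^\star)\le19\delta .$$
Averaging (5) over $e$ gives $|g-u-\frac{\rho^2}2\tau|\le\delta$. Since $u(\hat x)\ge u^\star$,
$$\tfrac{\rho^2}2\big(\tau(\hat x)-\tau^\star\big)\le21\delta .$$
That is, $\tau(\hat x)-\tau^\star\le42\lambda=\varepsilon$. By the definition of $\delta$, we have $L/\lambda+R\sqrt{L/\delta}\le CT$. This proves Theorem 3.6.

For Corollary 3.7, replace each gradient by forward differences with step $h$. This uses $d+1$ values and has error at most $Lh\sqrt d/2$. For fixed random draws, $\mathrm{Solve}$ is a predetermined finite composition of linear maps, projections onto balls and evaluations of the Lipschitz map $\nabla u$. Its output is therefore Lipschitz in the gradient errors, with a constant bounded in terms of the parameters alone. Choose $h$ so that the output moves by at most $\delta/\Lambda$. Lemma D.3 then still implies (12), and the bisection uses only function values. The stated rates follow by taking $\varepsilon_0=\epsilon/d^2$ and $\varepsilon=\epsilon/d$. ∎

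## E Proof of the Lower Bounds

We construct random instances such that, for each deterministic algorithm, with probability at least $3/4$ the instance is admissible and the algorithm fails. Averaging over the internal randomness extends the conclusion to randomized algorithms.

### E.1 A Quadratic with a Hidden Minimizer

Put $r_0=R/160$.

**Lemma E.1.** *There is a universal $c_1>0$ with the following property. Let $1\le N\le c_1m$ and $0<\mu\le c_1L/m^2$. There is a random quadratic $q$ on $\mathbb R^m$, with minimizer $x_q$, such that for any deterministic algorithm making $N$ first-order queries, with probability at least $3/4$:*

- *$\mu I\preceq\nabla^2q\preceq\frac L2I$ and $|x_q|\le R$;*
- *every query is at distance at least $r_0$ from $x_q$.*

*Proof.* Let $X$ be an $(m-2)\times m$ standard Gaussian matrix. Put $r=R/10$, fix a vector $b$ of norm $r\sqrt m$, and set
$$q(x)=\frac L{72m}|Xx|^2+\frac\mu2|x-b|^2 .$$
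The Hessian bound holds when $\|X\|\le3\sqrt m$, which fails with probability at most $\exp(-m/2)$.

*The minimizer is close to the kernel.* Let $\Pi$ be the orthogonal projection onto $\ker X$. The variable $|\Pi b|^2/(mr^2)$ has law $\mathrm{Beta}(1,(m-2)/2)$. Hence $r/4\le|\Pi b|\le8r$ except with probability $1/16$.

We have $x_q=\mu(\nabla^2q)^{-1}b$. Rotational invariance and the inverse Wishart identity $\mathbb E\operatorname{tr}(XX^\top)^{-1}=m-2$ give
$$\mathbb E|x_q-\Pi b|^2\le r^2\,\frac{36m\mu}L\,(m-2)\le36c_1r^2 .$$
So $|x_q-\Pi b|\le r/16$ except with probability $O(c_1)$. On these events, $|x_q|\le R$.

*The queries stay away from the kernel.* Orthonormalize the queries to obtain $v_1,\dots,v_N$, adding an arbitrary new direction whenever a query lies in the previous span. In round $j$, reveal $Xv_j$ and $X^\top w_j$, where $w_j$ is the normalized component of $Xv_j$ orthogonal to $w_1,\dots,w_{j-1}$. This information determines the oracle replies.

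By induction and rotational invariance, after $j$ rounds the block of $X$ between the orthogonal complements of the $v_i$ and of the $w_i$ is conditionally standard Gaussian. Indeed, each round exposes one column of that block, and then one row of the remaining columns. In bases beginning with the $v_i$ and the $w_i$,
$$X=\begin{pmatrix}X_{11}&X_{12}\\0&X_{22}\end{pmatrix}.$$
Here $X_{11}$ is triangular, its $j$th squared diagonal entry has law $\chi^2_{m-1-j}$, and $X_{22}$ is standard Gaussian of size $(m-2-N)\times(m-N)$.

Let $V=\operatorname{span}(v_1,\dots,v_N)$. Let $Z_0$ and $Z$ be $m\times2$ matrices whose columns are orthonormal bases of $\ker X$ and of $\ker X_{22}\subset V^\perp$, respectively. Append the two rows $Z^\top$ to $X$ and compute the squared determinant in two ways:
$$\det(XX^\top)\det(Z^\top Z_0)^2=\det(X_{11})^2\det(X_{22}X_{22}^\top).$$
The two Gram determinants are products of $\chi^2_k$ variables, with $k=3,\dots,m$ and $k=3,\dots,m-N$ respectively. Since $\mathbb E\log\chi^2_{k+2}-\mathbb E\log\chi^2_k=2/k$,
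$$\mathbb E\big[-\log\det(Z^\top Z_0)^2\big]=\sum_{k=m-1-N}^{m-2}\frac2k=O(c_1).$$

Both singular values of $Z^\top Z_0$ are at most one. By Markov's inequality, both are at least $1/2$ except with probability $O(c_1)$. In that case every $x\in V$ satisfies
$$|x-\Pi b|\ge|Z^\top\Pi b|\ge|\Pi b|/2\ge r/8,$$
and so $|x-x_q|\ge r/16=r_0$. For small $c_1$, the failure probabilities sum to at most $1/4$. ∎

### E.2 Proof of Theorem 3.8(a)

Given $\mu$, take $m=\lfloor\min\{d/2,\sqrt{c_1L/\mu}\}\rfloor$. On $\mathbb R^m\times\mathbb R^{d-m}$, let
$$u^0(x,y)=q(x)+\tfrac L4|y|^2 .$$
Count the output as one more query, and suppose $N+1\le c_1m$. We work on the event of Lemma E.1 for the run of the algorithm on $u^0$.

*The loss term.* Take $\mu=4\varepsilon_0/r_0^2$ and $u=u^0$. The instance is admissible, and the output has excess loss at least $\mu r_0^2/2>\varepsilon_0$.

*The flatness term.* Fix a smooth function $\psi_0$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and put $\psi(x)=\psi_0(|x|^2)$. The function $\Theta(x,y)=\psi(x)\psi(y)|y|^2$ has derivatives of each order bounded independently of the dimension. For $s\le r_0$, define
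$$u=u^0-\phi,\qquad\phi(x,y)=2\varepsilon s^2\,\Theta\Big(\frac{x-x_q}{r_0},\frac ys\Big).$$
For $k=2,3,4$ we have $\|\nabla^k\phi\|\le C\varepsilon s^{2-k}$. Thus Assumption 3.2 holds with constant $C_2\varepsilon s^{-\nu}$. Take $s=(C_2\varepsilon/M)^{1/\nu}$, which is at most $r_0$ because $\varepsilon\le cMR^\nu$.

The second derivative of $\phi$ in a direction $(\xi,\eta)$ has absolute value at most
$$C_3\varepsilon\big(s^2|\xi|^2/r_0^2+|\eta|^2\big).$$
Take $\mu=2C_3\varepsilon s^2/r_0^2$. Since $C_3\varepsilon\le L/4$, the function $u$ is strongly convex and $L$-smooth. Its gradient vanishes at $(x_q,0)$, which is therefore its unique minimizer.

Let $\tau_0$ be the constant normalized trace of $u^0$. Then
$$\tau^\star=\tau_0-4\varepsilon(d-m)/d\le\tau_0-2\varepsilon .$$
Where $|x-x_q|\ge r_0$, the functions $u$ and $u^0$ agree together with their derivatives. The two runs of the algorithm thus coincide, and the output has $\tau=\tau_0\ge\tau^\star+2\varepsilon$.

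Success therefore requires $N+1>c_1m$ for each of the two values of $\mu$. Substituting these values proves (a). ∎

### E.3 Proof of Theorem 3.8(b)

Let $n=\lfloor d/2\rfloor$. We work on $\mathbb R^n\times\mathbb R^n$ and ignore one coordinate if $d$ is odd. Put $\gamma^2=C_4\varepsilon/L$, with $C_4$ chosen below. The hypotheses allow us to assume that $\gamma$ is small and $n\gamma^2$ is large.

*The random tensor.* Draw $t\sim\mathcal N(0,\gamma^2I_n/n)$. Independently, draw symmetric Gaussian $n\times n$ matrices $\Xi_1,\dots,\Xi_n$ whose entries on and above the diagonal are independent and centered, with variance $2/n$ on the diagonal and $1/n$ off it. Set
$$E_i=\Xi_i+t_iI,\qquad E(x)=\sum_ix_iE_i,\qquad\bar t_i=\tfrac1n\operatorname{tr}E_i .$$
With probability at least $0.9$,
$$\gamma/2\le|t|\le2\gamma,\qquad|\bar t-t|\le\gamma/4,\qquad\|E(x)\|\le C|x|\ \text{ for all }x.\tag{13}$$
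The first bound is $\chi^2$ concentration. The second follows from $\mathbb E|\bar t-t|^2=2/n$. For the third, $\sum_ix_i\,y^\top\Xi_iy$ has law $\mathcal N(0,2/n)$ for unit $x,y$, and a union bound over $\frac18$-nets of the two spheres applies.

*The instance.* Let $Y(y)=y/\sqrt{1+|y|^2}$. Fix a smooth radial cutoff $\chi\ge0$ that equals $1$ for $|x|\le3$ and vanishes for $|x|\ge4$. Let $b(x)=b_0(|x|)$, where $b_0$ is smooth, vanishes on $[0,2]$, has $b_0''>0$ on $(2,5)$, and is affine on $[5,\infty)$. Define
$$\phi(x,y)=\chi(x)\big\langle Y(y),(|x|^2I+E(x))Y(y)\big\rangle,$$
$$\tilde u(x,y)=2|y|^2-\log(1+|y|^2)+b(x)+c_2\phi(x,y).$$
On the event (13), $\phi$ and all its derivatives are bounded independently of $n$ and $\gamma$. The same holds for the derivatives of $\tilde u$ of order at least two.

*Convexity.* The first two terms of $\tilde u$ have $y$-Hessian at least $2(1+|Y|^2)I$. For $|x|\le3$, the second derivative of $\phi$ in a direction $(\xi,\eta)$ is at least
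$$2|Y|^2|\xi|^2-C|Y||\xi||\eta|-C|\eta|^2\ge-C'|\eta|^2 .$$
For $3\le|x|\le4$, we have $\nabla^2b\succeq cI$. For $|x|\ge4$, we have $\phi=0$. Hence $\tilde u$ is convex for a small universal $c_2$. For such $c_2$ we also have $\tilde u\ge|y|^2/2+b(x)$, so its minimizers are exactly the points $(x,0)$ with $|x|\le2$.

*The trace.* The function $\operatorname{tr}\nabla^2\phi$ is even in $y$. By the derivative bounds, it differs from its value at $(x,0)$ by at most $Cn\min\{1,|y|^2\}\le2Cn|Y|^2$. For small $c_2$, this error is absorbed by the contribution $2n|Y|^2$ of the first two terms. Therefore
$$\operatorname{tr}\nabla^2\tilde u(x,y)\ge2n+2c_2n\,\chi(x)\big(|x|^2+\langle\bar t,x\rangle\big),$$
with equality on the minimizers. Since $|\bar t|\le1$, the flat minimizer is $(x^\star,0)$ with $x^\star=-\bar t/2$, and every point satisfies
$$\tau(x,y)-\tau^\star\ge\tfrac{c_2}2\min\{|x-x^\star|^2,|x^\star|^2\}.\tag{14}$$

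*The information in $N$ queries.* The reply at $(x,y)$ is determined by $E_1y,\dots,E_ny$. Reveal these vectors. As before, we may assume that the queried directions $v_1,\dots,v_N$ are orthonormal.

The components of $E_iv_j$ along earlier directions are already known by symmetry. By rotational invariance, the component along $v_j$ is $t_i$ plus fresh $\mathcal N(0,2/n)$ noise, and the remaining components are fresh noise independent of $t$. The posterior law of $t$ is thus Gaussian, with covariance
$$\big(n/\gamma^2+Nn/2\big)^{-1}I .$$
If $N\le2/\gamma^2$, this covariance is at least $\gamma^2I/(2n)$. The $x$-component $\hat x$ of the output then satisfies $|2\hat x+t|\ge\gamma/2$ with probability at least $\mathbb P(\chi^2_n\ge n/2)\ge0.9$.

Together with (13), this gives $|\hat x-x^\star|\ge\gamma/8$ and $|x^\star|\ge\gamma/8$ with probability at least $0.8$. By (14), the excess normalized trace is then at least $c_2\gamma^2/128$.

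*Scaling.* Let $r=\sqrt{L/M}$ and $u(z)=c_3Lr^2\,\tilde u(z/r)$. For a small universal $c_3$, Assumptions 3.1 and 3.2 hold with $\nu=2$. Choose $C_4>128/(c_2c_3)$, so that the excess normalized trace of the output exceeds $\varepsilon$. The flat minimizer has norm at most $2\gamma r=2\sqrt{C_4\varepsilon/M}$, which is at most $R$ because $\varepsilon\le cMR^2$. The instance is therefore admissible, and success requires $N>2/\gamma^2=2L/(C_4\varepsilon)$. ∎
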